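\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F_\beta}
\newcommand{\B}{\mathcal B}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\Pf}{Pf}

\begin{document}

\title[The Kingman--Miles Formula for Random Frames]{Random Simplices with Matrix Vertices and Generalisations of the Kingman--Miles Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The preprint [arXiv:1701.04505] of P.~J.~Forrester extends the Kingman--Miles formula, for the moments of the volume of a random simplex, to complex and quaternion vectors. We replace the $N+1$ vertices by independent $n\times p$ matrices, $Np\le n$, each a Haar distributed orthonormal frame, a truncation of one, or a beta distributed point of the matrix ball. Over all three number fields the moments are again products of gamma functions. So are the joint moments of the Gram--Schmidt lengths of the edges, taken in any order satisfying a nesting condition. The Kingman--Miles and Keating--Snaith formulas are boundary cases. For the sum of two such matrices, other than two Haar real orthogonal matrices, we deduce a Bartlett type decomposition and, in the square case, the full Lyapunov spectrum. The squared singular values of a sum of two truncated complex unitary matrices, at least one truncation being proper, are shown to have an explicit Pfaffian density, and for $p$ even we give the correlation kernel.
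\end{abstract}

\maketitle

\section{Introduction}\label{s1}
Write $\F$ for the real, complex or quaternion numbers according as $\beta=1,2$ or $4$, and put $\theta=\beta/2$. An $n\times p$ matrix $X$ over $\F$, with $p\le n$, has a polar decomposition
\[
X=V(X^\dagger X)^{1/2},\qquad V^\dagger V=I_p .
\]
When $X$ is standard Gaussian, $V$ is uniform on the Stiefel manifold of orthonormal $p$-frames. A uniform point of the sphere is the case $p=1$. In the same way, a uniform point of the ball is the case $p=1$ of a uniform point of the matrix ball $V^\dagger V<I_p$.

Take $N+1$ independent matrices $V_0,\dots,V_N$ of either kind, with $Np\le n$, and form the $n\times Np$ edge matrix
\begin{equation}\label{D}
D=[\,V_1-V_0\ \ \cdots\ \ V_N-V_0\,].
\end{equation}
In the real case the $j$-th columns of $V_0,\dots,V_N$ are the vertices of a simplex. This gives $p$ simplices, which are dependent through the constraint on each $V_k$. The $Np$-dimensional volume of their Minkowski sum is $(\det D^\dagger D)^{1/2}/(N!)^p$.

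The moments of $\det D^\dagger D$ are well known in two extreme cases. For $p=1$ they were found by Kingman \cite{Ki69} and Miles \cite{Mi71}; see also \cite{RM80,GKT17}. Forrester \cite{Fo17} obtained the complex and quaternion versions from an affine Blaschke--Petkantschin formula, itself derived from the polar decomposition. For $N=1$ and orthonormal frames with $p=n$, they are the moments of the characteristic polynomial of a Haar distributed matrix, found by Keating and Snaith \cite{KS00} from the Selberg integral. In \cite{Fo17} the Stiefel manifold is a tool, while the vertices remain vectors. Here we ask whether the formula survives when the vertices are themselves frames.

It does. We attach to each $V_k$ an index $a_k$, equal to $\theta n$ for the Stiefel manifold, to $\theta(n+p-1)+1$ for the matrix ball, and to $\theta L$ for a block of an $L\times L$ Haar matrix. With
\[
(a)_s=\frac{\Gamma(a+s)}{\Gamma(a)},\qquad [a]^{(p)}_s=\prod_{j=1}^p\big(a-\theta(j-1)\big)_s ,
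\]
we will show that for $s>0$
\begin{equation}\label{KM}
\big\langle(\det D^\dagger D)^s\big\rangle
=\frac{[\theta n]^{(Np)}_s\,[a_*+Ns]^{(p)}_s}{\prod_{k=0}^N[a_k]^{(p)}_s},
\qquad a_*=\sum_{k=0}^Na_k-N\big(1+\theta(p-1)\big).
\end{equation}
Our main result, Theorem \ref{T}, is considerably finer. It gives a separate exponent to the Gram--Schmidt length of each edge, and allows any sequence of edges satisfying a nesting condition. The mechanism is found in Section \ref{s2}: there is a family of distributions, indexed by rooted forests, which is closed under weighting by a power of the length of an edge and then projecting along that edge. Iteration gives the moment formulas of Section \ref{s3}.

The separate exponents are what make the applications of Section \ref{s4} possible. For $N=1$ they determine the whole law of the positive polar factor of $V_0+V_1$. Excluding the case of two Haar real orthogonal matrices, we express the Gram--Schmidt lengths of this sum through independent beta variables placed on the vertices and edges of a complete graph. For square matrices this yields all Lyapunov exponents and, when $\beta=2$, the joint law of the moduli of the eigenvalues. Finally we compute the singular value density of a sum of two truncated complex unitary matrices, at least one truncation being proper. Products of such matrices are known to give determinantal ensembles \cite{KKS15}. The sum turns out to be Pfaffian.

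\section{Decomposition of Measure Implied by Projection Along an Edge}\label{s2}
Scalars act on $\F^d$ from the right, and ``unitary'' means unitary over $\F$. As in \cite{Fo17}, the determinant of a quaternion Hermitian matrix counts each doubly degenerate eigenvalue once. Thus in all three cases $\xi\mapsto S^{1/2}\xi$ has Jacobian $(\det S)^\theta$ for $S>0$, and the Schur complement formulas take their usual form.

For $a>\theta d$ let $\B_d(a)$ be the distribution on the unit ball of $\F^d$ with probability density function (PDF) proportional to
\[
(1-\|\xi\|^2)^{a-\theta d-1}.
\]
Let $\B_d(\theta d)$ be its weak limit, the uniform distribution on the sphere. The beta integral shows that $\langle\|\xi\|^{2s}\rangle=(\theta d)_s/(a)_s$, and that $Z\xi\sim\B_{d'}(a)$ whenever $Z$ is a $d'\times d$ matrix with orthonormal rows.

An $n\times p$ random matrix $V$, $p\le n$, will be called a \emph{frame of index $a$} in either of the following cases.
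\begin{itemize}
\item[(F1)] $a=\theta L$ for an integer $L\ge n$, and $V$ is the top left block of a Haar distributed $L\times L$ unitary matrix.
\item[(F2)] $a>\theta(n+p-1)$, and $V$ has PDF proportional to $\det(I_p-V^\dagger V)^{a-\theta(n+p-1)-1}$ on $V^\dagger V<I_p$.
\end{itemize}
These are well known to agree when both apply. Each is invariant under left and right multiplication by unitary matrices. We need to know how a frame looks after projection, one column at a time.

\begin{proposition}\label{P1}
{\rm (i)} Let $K$ be a $d'\times d$ matrix with $d'\le d$, and let $\xi\sim\B_d(a)$. Then $K\xi$ is distributed as $(KK^\dagger)^{1/2}\xi'$ with $\xi'\sim\B_{d'}(a)$.

{\rm (ii)} Let $V=[\bv_1\cdots\bv_p]$ be a frame of index $a$, and let $\Pi$ be a $d\times n$ matrix with orthonormal rows, where $d\le n-j+1$. Given $\bv_1,\dots,\bv_{j-1}$, the vector $\Pi\bv_j$ is distributed as
\[
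\Big(I_d-\sum_{i<j}(\Pi\bv_i)(\Pi\bv_i)^\dagger\Big)^{1/2}\xi,\qquad \xi\sim\B_d\big(a-\theta(j-1)\big).
\]
\end{proposition}

\begin{proof}
Whatever its rank, $K$ has a polar decomposition $K=(KK^\dagger)^{1/2}Z$ in which $Z$ has orthonormal rows. This gives (i).

For (ii) put $S_j=I_n-\sum_{i\le j}\bv_i\bv_i^\dagger$. In case (F1), condition on the first $j-1$ columns of the Haar matrix, and let the columns of $Q$ be an orthonormal basis of their orthogonal complement. The $j$-th column is $Q\eta$ with $\eta\sim\B_{L-j+1}(\theta(L-j+1))$. Now apply (i) to $K=\Pi\,[I_n\ 0]\,Q$, for which $KK^\dagger=\Pi S_{j-1}\Pi^\dagger$.

In case (F2) we use Hua's substitution $\bv_j=S_{j-1}^{1/2}\xi_j$ \cite{Hu63}. It has Jacobian $\prod_j(\det S_{j-1})^\theta$, and $\det S_j=(1-\|\xi_j\|^2)\det S_{j-1}$. Since $\det(I_p-V^\dagger V)=\det S_p$, the $\xi_j$ are independent with $\xi_j\sim\B_n(a-\theta(j-1))$. Apply (i) to $K=\Pi S_{j-1}^{1/2}$.
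\end{proof}

We now let this column by column construction branch. Consider a finite rooted forest in which each node $u$ carries an index $c_u\ge\theta d$. Take independent $\xi_u\sim\B_d(c_u)$ and define, starting from the roots,
\begin{equation}\label{forest}
\bw_u=S_u^{1/2}\xi_u,\qquad S_u=I_d-\sum_{t<u}\bw_t\bw_t^\dagger ,
\end{equation}
the sum being over the strict ancestors of $u$. Each $S_u$ is non-negative, by induction, as $S_u-\bw_u\bw_u^\dagger=S_u^{1/2}(I_d-\xi_u\xi_u^\dagger)S_u^{1/2}$. A family of vectors with this law will be called a \emph{beta forest} in $\F^d$; for $d=0$ all the vectors are zero. The law is unchanged when one unitary matrix is applied to all the vectors. By Proposition \ref{P1}(i), a fixed matrix with orthonormal rows maps a beta forest to a beta forest with the same indices.

Projection along the difference of two sibling vectors, which is a random direction, changes the indices but nothing else.

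\begin{proposition}\label{P2}
In a beta forest in $\F^d$, $d\ge1$, let $u\ne u'$ have the same parent or both be roots. Let their indices be $b,b'\ge\theta d$, and suppose that their ancestors have indices $c_1,\dots,c_q>\theta d$. Put $h=\|\bw_u-\bw_{u'}\|$ and let $s>0$. Then
\begin{equation}\label{one}
\langle h^{2s}\rangle=\frac{(\theta d)_s\,(b+b'+s-1)_s}{(b)_s\,(b')_s}\prod_{i=1}^q\frac{(c_i-\theta)_s}{(c_i)_s}.
\end{equation}
Reweight the probability measure by $h^{2s}/\langle h^{2s}\rangle$. Project all vectors onto the orthogonal complement of $\bw_u-\bw_{u'}$, and take coordinates in a uniformly random orthonormal basis of this complement. The result is a beta forest in $\F^{d-1}$, on the forest obtained by identifying $u$ and $u'$. The indices change according to
\begin{equation}\label{rule}
(b,b')\mapsto b+b'+s-1,\qquad c_i\mapsto c_i-\theta\quad(i=1,\dots,q),
\end{equation}
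and all other indices stay the same.
\end{proposition}

\begin{proof}
Let $\bw_1,\dots,\bw_q$ be the vectors at the ancestors, root first, and in this proof write $S_i=I_d-\sum_{l\le i}\bw_l\bw_l^\dagger$. Then $\bw_u=S_q^{1/2}\xi$ and $\bw_{u'}=S_q^{1/2}\xi'$, with $\xi,\xi',S_q$ independent.

\emph{Step 1: the moment.} By unitary invariance,
\[
\langle h^{2s}\rangle=\langle\|\xi-\xi'\|^{2s}\rangle\,\langle((S_q)_{11})^s\rangle .
\]
The first coordinates of $\bw_1,\dots,\bw_q$ form a beta forest in $\F^1$. Hence $(S_q)_{11}=\prod_i(1-|\eta_i|^2)$ with independent $\eta_i\sim\B_1(c_i)$, which gives the product over $i$ in \eqref{one}.

The other average is classical, and we recall a derivation. A bounded rotation invariant vector $\bx\in\mathbb R^{2\theta d}$ satisfies
\[
\langle e^{2\mathbf t\cdot\bx}\rangle=\sum_{k\ge0}\frac{\|\mathbf t\|^{2k}\langle\|\bx\|^{2k}\rangle}{k!\,(\theta d)_k}.
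\]
Multiplying the series for $\xi$ and $-\xi'$ and using the Chu--Vandermonde sum,
\[
\frac{\langle\|\xi-\xi'\|^{2k}\rangle}{(\theta d)_k}=\sum_{l=0}^k\binom kl\frac1{(b)_l(b')_{k-l}}=\frac{(b+b'+k-1)_k}{(b)_k(b')_k}.
\]
So $\langle\|\xi-\xi'\|^{2s}\rangle$ equals the first factor of \eqref{one} at the positive integers. After division by $4^s$ both are analytic for ${\rm Re}\,s>0$, and they are polynomially bounded for ${\rm Re}\,s\ge1$ by the duplication formula and Stirling's formula. Carlson's theorem \cite[Prop.~4.1.4]{Fo10} shows that they are equal.

\emph{Step 2: the two siblings.} For the second assertion we may take $d\ge2$. Suppose for now that $b,b'>\theta d$, and ignore all nodes other than $u,u'$ and their ancestors. Introduce polar coordinates for $\bw_u-\bw_{u'}$. Use its direction as the first basis vector, and the random basis for the remaining ones, so that
\[
\bw_u=(z,\by),\qquad \bw_{u'}=(z-h,\by),\qquad \bw_i=(z_i,\by_i)
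\]
with $z,z_i\in\F$. By unitary invariance, the joint PDF of these coordinates is proportional to $h^{2\theta d-1}$ times the original PDF evaluated at these vectors. This is the affine Blaschke--Petkantschin formula for two points.

Let $S_i'=I_{d-1}-\sum_{l\le i}\by_l\by_l^\dagger$ be the lower right block of $S_i$, and let $\kappa_i=\det S_i/\det S_i'$. Completing the square shows that, for any $\bx=(x_1,\bx')$,
\begin{equation}\label{square}
\bx^\dagger S_i^{-1}\bx=(\bx')^\dagger(S_i')^{-1}\bx'+|x_1-m_i(\bx')|^2/\kappa_i ,
\end{equation}
where $m_i$ is a linear function determined by $S_i$. Put $\tau=1-\by^\dagger(S_q')^{-1}\by$ and $\tilde z=z-m_q(\by)$. Given the $\bw_i$, the PDF of $(\bw_u,\bw_{u'})$ is a constant times
\[
(\det S_q)^{-2\theta}\big(\tau-|\tilde z|^2/\kappa_q\big)^{b-\theta d-1}\big(\tau-|\tilde z-h|^2/\kappa_q\big)^{b'-\theta d-1},
\]
on the region where both brackets are positive. Multiply by $h^{2s+2\theta d-1}$ and integrate over $h>0$ and $\tilde z\in\F$. Scaling both variables by $(\kappa_q\tau)^{1/2}$ gives a constant times
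\begin{equation}\label{split}
\Big\{\kappa_q^{\,s+\theta(d-1)}(\det S_q')^{-\theta}\Big\}\,
\Big\{(\det S_q')^{-\theta}\,\tau^{(b+b'+s-1)-\theta(d-1)-1}\Big\},\qquad\tau>0 .
\end{equation}
Since $\theta(d+1)\ge1$ for every $d\ge1$, we have
\begin{equation}\label{ineq}
b+b'+s-1>2\theta d-1\ge\theta(d-1).
\end{equation}
The second factor in \eqref{split} is therefore, up to a constant, the PDF of $\by=(S_q')^{1/2}\xi''$ with $\xi''\sim\B_{d-1}(b+b'+s-1)$. The first factor reweights the law of the ancestors.

\emph{Step 3: the ancestors.} Put $\tau_i=1-\by_i^\dagger(S_{i-1}')^{-1}\by_i$, and substitute successively
\[
z_i=m_{i-1}(\by_i)+(\kappa_{i-1}\tau_i)^{1/2}\zeta_i .
\]
We have $\det S_i'/\det S_{i-1}'=\tau_i$, while \eqref{square} gives $\det S_i/\det S_{i-1}=\tau_i(1-|\zeta_i|^2)$. Hence
\begin{equation}\label{kappa}
\kappa_q=\prod_{i=1}^q(1-|\zeta_i|^2),\qquad \det S_q'=\prod_{i=1}^q\tau_i .
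\end{equation}
Before reweighting, the PDF of $(\by_i,\zeta_i)$ given the earlier variables is a constant times
\begin{multline*}
(\det S_{i-1})^{-\theta}\big(\tau_i(1-|\zeta_i|^2)\big)^{c_i-\theta d-1}(\kappa_{i-1}\tau_i)^\theta\\
=(\det S_{i-1}')^{-\theta}\,\tau_i^{\,c_i-\theta(d-1)-1}\,(1-|\zeta_i|^2)^{c_i-\theta d-1}
\end{multline*}
on $\tau_i>0$, $|\zeta_i|<1$. Thus the $\by_i$ form a beta forest with indices $c_i$, independent of the $\zeta_i$. By \eqref{kappa}, the power of $\kappa_q$ in \eqref{split} affects only the $\zeta_i$, and the factor $(\det S_q')^{-\theta}$ lowers each $c_i$ by $\theta$. This proves \eqref{rule}.

The cases $b=\theta d$ or $b'=\theta d$ follow by taking weak limits. Indeed, for a bounded continuous function of the projected vectors, $h^{2s}$ times its average over the random basis is a continuous function of the original vectors.

\emph{Step 4: the other nodes.} Let $\Pi$ be the $(d-1)\times d$ matrix effecting the projection. Neither $\Pi$ nor the weight involves the $\xi_t$ of the remaining nodes. Restore these nodes one at a time, parents first. By Proposition \ref{P1}(i), given everything so far, $\Pi\bw_t$ is distributed as $(\Pi S_t\Pi^\dagger)^{1/2}\xi_t'$ with $\xi'_t\sim\B_{d-1}(c_t)$ and $S_t$ as in \eqref{forest}. Since $\Pi\bw_u=\Pi\bw_{u'}$, the matrix $\Pi S_t\Pi^\dagger$ is the one prescribed by \eqref{forest} for the new forest.
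\end{proof}

\section{Kingman--Miles Formula}\label{s3}
\subsection{Kingman--Miles Formula --- Forest Version}
Let $V_0,\dots,V_N$ be independent $n\times p$ frames with indices $a_0,\dots,a_N$, and let $\bv_{k,j}$ be column $j$ of $V_k$. Consider a sequence of edges
\[
\be_r=\bv_{k_r,j_r}-\bv_{l_r,j_r}\qquad(r=1,\dots,m),\qquad m\le n,
\]
and call $j_r$ the level of $\be_r$. The Gram--Schmidt length $h_r$ is the distance from $\be_r$ to the span of $\be_1,\dots,\be_{r-1}$.

Let $\mathcal G_{r,i}$ be the graph on $\{0,\dots,N\}$ formed by the pairs $\{k_t,l_t\}$ with $t<r$ and $j_t=i$. We call the sequence \emph{nested} if, for each $r$, the labels $k_r$ and $l_r$ lie in the same component of $\mathcal G_{r,i}$ for every $i<j_r$, and in different components for $i=j_r$. In words, two frames may be joined at a given level once they are connected at all lower levels, and no cycle may be closed.

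Given exponents $s_1,\dots,s_m$, assign to a component $C$ of $\mathcal G_{r,i}$ the number
\begin{equation}\label{index}
1+\sum_{k\in C}\big(a_k-\theta(i-1)-1\big)+\sum_{\substack{t<r\\ k_t\in C,\ j_t=i}}s_t\;-\;\theta\,\#\{t<r: k_t\in C,\ j_t>i\}.
\end{equation}
Let $b_r$ and $b_r'$ be its values for the components of $k_r$ and $l_r$ in $\mathcal G_{r,j_r}$. For $i<j_r$ let $c_{r,i}$ be its value for their common component in $\mathcal G_{r,i}$.

\begin{theorem}\label{T}
For $\beta=1,2,4$, any nested sequence of $m\le n$ edges, and any $s_1,\dots,s_m>0$,
\begin{equation}\label{main}
\Big\langle\prod_{r=1}^mh_r^{2s_r}\Big\rangle
=\prod_{r=1}^m\bigg\{\frac{(\theta(n-r+1))_{s_r}\,(b_r+b_r'+s_r-1)_{s_r}}{(b_r)_{s_r}\,(b_r')_{s_r}}\prod_{i<j_r}\frac{(c_{r,i}-\theta)_{s_r}}{(c_{r,i})_{s_r}}\bigg\}.
\end{equation}
\end{theorem}

\begin{proof}
For $1\le r\le m+1$ let $\mathbb P_r$ be the probability measure obtained by reweighting with $\prod_{t<r}h_t^{2s_t}$, and put $d=n-r+1$. Let $\Pi_r$ be the $d\times n$ matrix with orthonormal rows obtained by projecting along $\be_1,\dots,\be_{r-1}$ in turn, each time in a uniformly random basis. It is defined $\mathbb P_r$-almost surely, and $h_r=\|\Pi_r\be_r\|$.

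Let $\mathcal T_r$ have as nodes the pairs $(i,C)$, where $C$ is a component of $\mathcal G_{r,i}$ with at least two elements. For $i>1$, nesting implies that $C$ lies in a component of $\mathcal G_{r,i-1}$, and we take this as the parent. The vector $\Pi_r\bv_{k,i}$ is the same for all $k\in C$, and we attach it to $(i,C)$. We claim that under $\mathbb P_r$ these vectors form a beta forest in $\F^d$, with indices given by \eqref{index} and all greater than $\theta d$.

For $r=1$ the forest is empty. Assume the claim for some $r\le m$, and put $j=j_r$. Call a column used if it occurs in one of $\be_1,\dots,\be_{r-1}$. By nesting, the used columns of each frame form an initial segment. The weight and $\Pi_r$ depend only on the used columns and the auxiliary choices of bases. Given these, the frames are therefore still independent under $\mathbb P_r$, and their unused columns have the original conditional law.

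Suppose $\bv_{k_r,j}$ is unused. By nesting it is the first unused column of $V_{k_r}$. There is also an earlier edge at each lower level, so $r\ge j$ and $d\le n-j+1$. Proposition \ref{P1}(ii) then shows that we still have a beta forest after adjoining the leaf $(j,\{k_r\})$ with vector $\Pi_r\bv_{k_r,j}$. Its index is $a_{k_r}-\theta(j-1)\ge\theta d$, which agrees with \eqref{index}. Do the same for $\bv_{l_r,j}$ if it is unused.

The level $j$ nodes containing $k_r$ and $l_r$ are now present. By nesting they are distinct and have the same ancestors, and the difference of their vectors is $\Pi_r\be_r$. Proposition \ref{P2} applies. It shows first that the average of $h_r^{2s_r}$ under $\mathbb P_r$ is the $r$-th factor of \eqref{main}. It shows also that under $\mathbb P_{r+1}$ we have a beta forest on $\mathcal T_{r+1}$. The rule \eqref{rule} is exactly the change in \eqref{index} from $r$ to $r+1$. All the new indices exceed $\theta(d-1)$: for the merged node this is \eqref{ineq}, and the others have decreased by at most $\theta$. This proves the claim for $r+1$. Multiplying the successive averages gives \eqref{main}.
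\end{proof}

\begin{remark}
Some condition on the edges is needed. Take $\beta=2$, $\be_1=\bv_{0,1}-\bv_{1,1}$ and $\be_2=\bv_{0,2}-\bv_{2,2}$, which is not nested. Expanding $\|\be_1\wedge\be_2\|^2$, the cross terms vanish on averaging over phases, leaving
\[
\langle h_1^2h_2^2\rangle=n(n-1)\,\frac{a_1a_2+(a_0-1)(a_0+a_1+a_2)}{a_0(a_0-1)a_1a_2}.
\]
The numerator is irreducible, whereas for integer exponents \eqref{main} splits into factors linear in the $a_k$.
\end{remark}

\subsection{Kingman--Miles Formula --- Simplex Version}
Suppose $Np\le n$, and order the columns $\bv_{k,j}-\bv_{0,j}$ of \eqref{D} first by $j$ and then by $k$. This sequence is nested. Let $H_j$ be the product of the $N$ squared Gram--Schmidt lengths at level $j$. Then $H_1\cdots H_j$ is the value of $\det D^\dagger D$ when only the first $j$ columns of each frame are kept.

\begin{corollary}\label{C1}
Let $Np\le n$ and $s_1,\dots,s_p>0$, and set
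\[
A=\sum_{k=0}^Na_k-N,\qquad A_{ij}=A+Ns_i-\theta(i-1)-\theta N(j-1).
\]
We have
\begin{equation}\label{flag}
\Big\langle\prod_{j=1}^pH_j^{s_j}\Big\rangle
=\prod_{j=1}^p\frac{[\theta(n-N(j-1))]^{(N)}_{s_j}}{\prod_{k=0}^N(a_k-\theta(j-1))_{s_j}}\;
\frac{\prod_{i\le j}(A_{ij})_{s_j}}{\prod_{i<j}(A_{i,j-1})_{s_j}} .
\end{equation}
In particular \eqref{KM} holds. Suppose further that $n\ge(N+1)p$, and reweight by $(\det D^\dagger D)^s$, $s>0$. Then the common projection of $V_0,\dots,V_N$ onto the orthogonal complement of the columns of $D$, written in a uniformly random orthonormal basis, is a frame of index $a_*+Ns$.
\end{corollary}

\begin{proof}
According to \eqref{index}, $A_{ij}$ is the index at level $i$ once level $j\ge i$ is complete. Consider the $N$ factors of \eqref{main} from level $j$. The quantity $b_r+b_r'+s_r-1$ of one factor is the index of the component of $0$ in the next. So these terms telescope to $(A_{jj})_{s_j}/\prod_k(a_k-\theta(j-1))_{s_j}$. For each $i<j$ the index $c_{r,i}$ falls in steps of $\theta$ from $A_{i,j-1}$, and those terms telescope to $(A_{ij})_{s_j}/(A_{i,j-1})_{s_j}$. This gives \eqref{flag}.

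When all $s_j=s$, the last ratio in \eqref{flag} telescopes in $j$ to $\prod_i(A_{ip})_s$, and $A_{ip}=a_*+Ns-\theta(i-1)$. This gives \eqref{KM}. The final forest in the proof of Theorem \ref{T} is a single path with indices $A_{ip}>\theta(n-Np)$. By Hua's substitution, as used for Proposition \ref{P1}, it is a frame of type (F2).
\end{proof}

\begin{remark}
For $p=1$, \eqref{KM} gives the ball and sphere formulas of \cite{Ki69,Mi71} and \cite[\S4.3]{Fo17}. (In the sphere formula of the latter, the second argument of the beta function should read $\frac\beta2N(n+1)-N$, in the notation used there.) For $p=1$ and $\beta=1$, the last assertion of Corollary \ref{C1} is part of the canonical decomposition of Ruben and Miles \cite{RM80}, which is the model for Proposition \ref{P2}.
\end{remark}

\begin{remark}
For $N=1$, $\beta=2$ and $a_0=a_1=n=p$, \eqref{KM} is the formula
\[
\langle|\det(I_n-U)|^{2s}\rangle=\prod_{j=1}^n\frac{\Gamma(j)\Gamma(j+2s)}{\Gamma(j+s)^2}
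\]
of \cite{KS00}. Recursive proofs, which factorise the determinant into independent terms different from our $h_j$, are in \cite{Ne02,BHNY08}. More generally, a pair of orthonormal $p$-frames in $\F^{L_0}$ and $\F^{L_1}$ spans an isotropic subspace for a form of signature $(L_0,L_1)$. Thus for $N=1$, $n=p$ and frames of type (F1), the average \eqref{flag} is an integral of the kind defining Harish-Chandra's $c$-function, and its evaluation should be regarded as a form of the Gindikin--Karpelevich formula \cite{GK62}. We know of no such interpretation, and no earlier evaluation, when $N,p\ge2$.
\end{remark}

\section{Applications}\label{s4}
\subsection{Bartlett Decomposition for a Sum of Two Frames}
From now on $M=V_0+V_1$, where $V_0,V_1$ are independent $n\times p$ frames with indices $a_0\le a_1$, and $h_1,\dots,h_p$ are the Gram--Schmidt lengths of the columns of $M$. As $-V_0$ has the law of $V_0$, this is the case $N=1$ above. Put
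\[
A=a_0+a_1-1,\qquad\delta_j=\theta(j-1).
\]
We assume $A>2\delta_p$. Since $a_k\ge\theta n$, this excludes only the sum of two Haar real orthogonal matrices, which is singular with positive probability.

For a Gaussian matrix the Gram--Schmidt lengths are independent, by the classical decomposition of Bartlett \cite{Ba33}. For $M$ they are dependent, but in a simple way. Given $0<x\le y$, let $Y[x,y]$ denote a variable with moments $(x)_s/(y)_s$. It has the distribution ${\rm Beta}[x,y-x]$, or is the constant $1$ if $x=y$.

\begin{proposition}\label{P3}
Let $\beta=1,2,4$ and $A>2\delta_p$. With all the variables $Y$ independent, set
\begin{align*}
X_j&=4\,Y[\theta n-\delta_j,\,a_0-\delta_j]\;Y[\tfrac{A+1}2-\delta_j,\,a_1-\delta_j]\;Y[\tfrac A2-\delta_j,\,A-\delta_p-\delta_j],\\
T_{ij}&=T_{ji}=Y[A-\delta_i-\delta_j,\,A+\theta-\delta_i-\delta_j]\qquad(i<j).
\end{align*}
Then
\begin{equation}\label{bart}
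(h_j^2)_{j=1}^p\ \overset{\rm d}{=}\ \Big(X_j\prod_{i\ne j}T_{ij}\Big)_{j=1}^p .
\end{equation}
\end{proposition}

\begin{proof}
The variables exist because $\delta_p<\theta n\le a_0$, $(A+1)/2\le a_1$ and $\delta_p<A/2$. Put $z_j=s_j-\delta_j$. For $N=1$ we have $A_{ij}=A+z_i-\delta_j$, so
\[
(A_{ij})_{s_j}=\frac{\Gamma(A+z_i+z_j)}{\Gamma(A_{ij})},\qquad
(A_{i,j-1})_{s_j}=\frac{\Gamma(A+\theta+z_i+z_j)}{\Gamma(A_{i,j-1})}.
\]
In \eqref{flag} the factors $\Gamma(A_{ij})$ telescope in $j$. Since the right side of \eqref{flag} equals $1$ at $s=0$, we obtain $\langle\prod_jh_j^{2s_j}\rangle=\Phi(s-\delta)/\Phi(-\delta)$, where
\begin{equation}\label{Phi}
\Phi(z)=\prod_{j=1}^p\frac{\Gamma(\theta n+z_j)\,\Gamma(A+2z_j)}{\Gamma(a_0+z_j)\,\Gamma(a_1+z_j)\,\Gamma(A-\delta_p+z_j)}\;\prod_{i<j}\frac{\Gamma(A+z_i+z_j)}{\Gamma(A+\theta+z_i+z_j)} .
\end{equation}
By the duplication formula this ratio is $\prod_j\langle X_j^{s_j}\rangle\prod_{i<j}\langle T_{ij}^{s_i+s_j}\rangle$. The two sides of \eqref{bart} are thus bounded vectors whose joint moments agree whenever all $s_j>0$. Their laws therefore agree on $(0,\infty)^p$, and the right side gives this set probability one.
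\end{proof}

\subsection{Lyapunov Exponents and Eigenvalue Moduli}
Let $p=n$, and consider the product $P_t=M^{(t)}\cdots M^{(1)}$ of independent copies of $M$. If $P_{t-1}=QR$ is the Gram--Schmidt factorisation, then $M^{(t)}Q$ has the law of $M$ and is independent of the past. So the vector of logarithms of the Gram--Schmidt lengths $h_j(P_t)$ is a sum of $t$ independent copies of $(\log h_j)_{j=1}^n$. Correspondingly, by Newman's formula for unitarily invariant ensembles (\cite{Ne86}; see \cite[Eq.~(1.11)]{FZ18}), the Lyapunov exponents are $\mu_j=\langle\log h_j\rangle$. Let $\Psi$ be the digamma function.

\begin{corollary}
For $\beta=1,2,4$, $p=n$ and $A>2\delta_n$ we have
\begin{multline}\label{lyap}
2\mu_j=\Psi(\theta n-\delta_j)-\Psi(a_0-\delta_j)-\Psi(a_1-\delta_j)\\
+\Psi(A-2\delta_j)+\Psi(A+\theta-2\delta_j)-\Psi(A+\theta-\delta_j).
\end{multline}
As $t\to\infty$, the vector $t^{-1/2}(\log h_j(P_t)-t\mu_j)_{j=1}^n$ converges in law to a centred Gaussian, whose covariances for $i\ne j$ are
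\begin{equation}\label{cov}
\tfrac14\big(\Psi'(A-\delta_i-\delta_j)-\Psi'(A+\theta-\delta_i-\delta_j)\big)>0 .
\end{equation}
\end{corollary}

\begin{proof}
By Proposition \ref{P3} the $h_j$ are almost surely positive, and their logarithms have all moments. Letting $s_i\to0$ for $i\ne j$ in \eqref{flag}, the product over $i<j$ telescopes and
\[
\langle h_j^{2s}\rangle=\frac{(\theta n-\delta_j)_s\,(A-2\delta_j+s)_s\,(A+\theta-2\delta_j)_s}{(a_0-\delta_j)_s\,(a_1-\delta_j)_s\,(A+\theta-\delta_j)_s}.
\]
The derivative at $s=0$ is \eqref{lyap}. The convergence is the central limit theorem. By \eqref{bart}, the covariance of $\log h_i$ and $\log h_j$ is the variance of $\frac12\log T_{ij}$, which is \eqref{cov}.
\end{proof}

\begin{remark}
For the sum of two Haar complex unitary matrices, \eqref{lyap} gives the rational numbers
\[
2\mu_j=\Psi(2n-2j+1)+\Psi(2n-2j+2)-\Psi(n-j+1)-\Psi(2n-j+1).
\]
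For example $\mu_1=-\mu_2=\frac14$ when $n=2$. For standard Gaussian matrices and for single truncations \cite{Ne86,Fo15} the Gram--Schmidt lengths are independent, so the analogue of \eqref{cov} is zero.
\end{remark}

Kostlan \cite{Ko92} showed that the moduli of the eigenvalues of a complex Gaussian matrix are distributed as a set of independent variables. Proposition \ref{P3} supplies the counterpart for $M$.

\begin{corollary}
For $\beta=2$ and $p=n$, the squared moduli of the eigenvalues of $M$, as an unordered collection, are distributed as $\{X_j\prod_{i\ne j}T_{ij}\}_{j=1}^n$.
\end{corollary}

\begin{proof}
Suppose first that a complex $n\times n$ matrix has a PDF $P$ invariant under left and right unitary multiplication. Put $F(z)=\int P({\rm diag}(z)+R)\,({\rm d}R)$, integrating over strictly upper triangular $R$. By the Schur decomposition, the eigenvalue PDF is proportional to $F(z)\prod_{i<j}|z_i-z_j|^2$, and $F$ is a symmetric function of the moduli $r_j=|z_j|$; see Kieburg and K\"osters \cite[Eq.~(2.7) and Remark 2.3]{KK16}. Integrating over the phases, the moduli have PDF proportional to
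\[
F(r)\sum_{\sigma\in S_n}\prod_{j=1}^nr_{\sigma(j)}^{2(n-j)+1}.
\]
By the Jacobian of the Gram--Schmidt factorisation \cite[Prop.~3.2.5]{Fo10}, the $h_j$ have PDF proportional to $F(h)\prod_jh_j^{2(n-j)+1}$. So the two unordered collections have the same law.

Apply this to $M+\varepsilon G$, with $G$ an independent standard Gaussian matrix, and let $\varepsilon\to0$. Both collections are continuous at invertible matrices, and $M$ is almost surely invertible. Now use \eqref{bart}.
\end{proof}

This gives a finite $n$ description of the radial statistics of the sum of two Haar unitary matrices, whose limiting spectrum is the subject of \cite{GJ04,BD12}.

\subsection{Singular Values --- A Pfaffian Ensemble}
Let $\beta=2$, and let $V_k$ be the $n\times p$ block of a Haar unitary matrix of size $L_k$, where
\begin{equation}\label{range}
p\le n\le L_0\le L_1,\qquad L_1>p .
\end{equation}
Put $\nu=n-p$, $\alpha_k=L_k-p$, $\alpha=\alpha_0+\alpha_1\ge1$ and $\gamma=(\alpha+1)/2$, and define
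\[
f(l)=\frac{(l+\nu)!\,(2l+\alpha)!}{(l+\alpha_0)!\,(l+\alpha_1)!\,(l+\alpha)!}.
\]
For $i=0,1$ let $\omega_i$ vanish outside $(0,4)$, and be given there by the Meijer $G$-function
\[
\omega_i(x)=\frac{2^{\alpha-2}}{\sqrt\pi}\,G^{3,0}_{3,3}\bigg(\begin{matrix}\alpha_0,\ \alpha_1,\ \alpha\\ \nu,\ \alpha/2,\ \gamma+i-1\end{matrix}\,\bigg|\,\frac x4\bigg).
\]
This is a positive multiple of the PDF of
\[
4\,Y[\nu+1,\alpha_0+1]\;Y[\tfrac\alpha2+1,\alpha_1+1]\;Y[\gamma+i,\alpha+1],
\]
where the three factors are independent and the last two are not both constant. In particular $\omega_i$ is integrable. By the duplication formula its moments are $\int x^l\omega_i(x)\,{\rm d}x=(l+\gamma)^if(l)$. Finally set
\[
\epsilon(x,y)=\int_0^1t^{\alpha-2}\big(\omega_1(x/t)\,\omega_0(y/t)-\omega_0(x/t)\,\omega_1(y/t)\big)\,{\rm d}t .
\]
By Fubini's theorem $\epsilon$ is integrable on $(0,4)^2$, and
\begin{equation}\label{bimom}
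E_{lm}:=\iint x^ly^m\,\epsilon(x,y)\,{\rm d}x\,{\rm d}y=f(l)f(m)\,\frac{l-m}{l+m+\alpha+1}.
\end{equation}

\begin{proposition}\label{P4}
Assume $\beta=2$ and \eqref{range}. The unordered eigenvalues of $M^\dagger M$ have the PDF
\begin{equation}\label{pdf}
\frac1Z\prod_{i<j}(x_i-x_j)\;\Pf[\epsilon(x_i,x_j)]_{i,j=1}^p,\qquad
Z=p!\prod_{l=0}^{p-1}f(l)\prod_{0\le m<l<p}\frac{l-m}{l+m+\alpha+1}.
\end{equation}
For $p$ odd, the matrix is to be bordered antisymmetrically by a last column with entries $\omega_0(x_i)$. For $p$ even, the $k$-point correlation function is $\Pf[\mathcal K(x_i,x_j)]_{i,j=1}^k$, where
\begin{equation}\label{kernel}
\mathcal K(x,y)=\sum_{l,m=0}^{p-1}\frac{g_lg_m\,(m-l)}{l+m+\alpha+1}
\begin{bmatrix}x^ly^m&x^l\phi_m(y)\\ \phi_l(x)y^m&\phi_l(x)\phi_m(y)\end{bmatrix}
-\begin{bmatrix}0&0\\0&\epsilon(x,y)\end{bmatrix},
\end{equation}
\[
\phi_l(x)=\int_0^4\epsilon(x,y)y^l\,{\rm d}y,\qquad
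g_l=\frac{(-1)^l\,(l+p+\alpha)!\,(l+\alpha_0)!\,(l+\alpha_1)!}{l!\,(p-1-l)!\,(l+\nu)!\,(2l+\alpha+1)!}.
\]
\end{proposition}

\begin{proof}
Let $\lambda$ be a partition with at most $p$ parts, let $s_\lambda$ be the Schur polynomial, and put $l_j=\lambda_j+p-j$. The leading principal minors of $W=M^\dagger M$ are $h_1^2\cdots h_j^2$. Hence $\prod_jh_j^{2\lambda_j}$ is the diagonal matrix element of $W$ at the unit highest weight vector of the representation $\lambda$ of ${\rm GL}_p(\mathbb C)$. The law of $W$ is invariant under unitary conjugation, so Schur's lemma gives
\[
\langle s_\lambda(W)\rangle=s_\lambda(I_p)\Big\langle\prod_jh_j^{2\lambda_j}\Big\rangle,\qquad s_\lambda(I_p)=\prod_{i<j}\frac{l_i-l_j}{j-i}.
\]
Now use \eqref{Phi} with $\theta=1$, $A=\alpha+2p-1$ and $z_j=l_j-p+1$; zero exponents are allowed by Proposition \ref{P3}. The result is
\begin{equation}\label{schur}
\langle s_\lambda(W)\rangle=\frac{p!}Z\prod_{j=1}^pf(l_j)\prod_{i<j}\frac{l_i-l_j}{l_i+l_j+\alpha+1}.
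\end{equation}

On the other hand $s_\lambda(x)\prod_{i<j}(x_i-x_j)=\det[x_i^{l_j}]$. Expanding the determinant and the Pfaffian (de Bruijn's formula), the integral of $s_\lambda$ against \eqref{pdf} is $(p!/Z)\Pf[E_{l_il_j}]$, bordered by the $f(l_i)$ when $p$ is odd. Schur's identity states that
\begin{equation}\label{SP}
\Pf\Big[\frac{u_i-u_j}{u_i+u_j}\Big]=\prod_{i<j}\frac{u_i-u_j}{u_i+u_j},
\end{equation}
with a border of ones in odd size. Taking $u_j=l_j+\gamma$ and using \eqref{bimom}, we see that the integral equals \eqref{schur}. The Schur polynomials span a dense subspace of the symmetric continuous functions on $[0,4]^p$. So the finite symmetric signed measure \eqref{pdf} is the law of the eigenvalues.

For $p$ even, \eqref{pdf} equals $\det[x_i^{j-1}]\Pf[\epsilon(x_i,x_j)]/(p!\Pf E)$, where $E=[E_{lm}]_{l,m=0}^{p-1}$. A theorem of Rains \cite[Th.~1.1]{Ra00} states that a density of this form, with $E$ invertible, has Pfaffian correlations. The kernel is \eqref{kernel} with $(E^{-1})_{ml}$ as the scalar coefficient in the sum. To invert $E$, put $u_l=l+\gamma$ and $\Sigma_{lm}=(u_l-u_m)/(u_l+u_m)$. For $l<m$ we have $(\Sigma^{-1})_{lm}=(-1)^{l+m}\Pf\Sigma^{(l,m)}/\Pf\Sigma$, where the superscript deletes those rows and columns. Evaluating both Pfaffians by \eqref{SP} gives
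\[
(\Sigma^{-1})_{lm}=\pi_l\,\Sigma_{lm}\,\pi_m,\qquad \pi_l=\prod_{k\ne l}\frac{u_l+u_k}{u_l-u_k}=(-1)^{p-1}f(l)\,g_l .
\]
Hence $(E^{-1})_{ml}=g_lg_m\Sigma_{ml}$, as required.
\end{proof}

\begin{remark}
When $L_0=L_1=n>p$ we have $M^\dagger M=2I_p+V_0^\dagger V_1+V_1^\dagger V_0$, and $V_0^\dagger V_1$ is a $p\times p$ truncation of a Haar unitary matrix of size $n$. After the substitution $x=2+2y$, Proposition \ref{P4} therefore gives the eigenvalue PDF of the Hermitian part of a truncated unitary matrix.
\end{remark}

\begin{remark}
In the case $L_0=L_1=p$ left out by \eqref{range}, the singular values are those of $I_p+U$ with $U$ Haar unitary, and can be read off from the eigenvalues of $U$. Multiplying $I_p+U$ by a Gaussian matrix gives the Bures ensemble. Forrester and Kieburg \cite{FK16} used \eqref{SP} to solve that ensemble, and it is the closest precedent for \eqref{pdf} known to us.
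\end{remark}

\end{document}
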